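# Bounded Coherence Tensor Approximation: Where existence breaks down

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Comon showed that a best rank-$r$ approximation with factor coherences at most $\mu_1,\dots,\mu_d$ exists when $r$ is below the reciprocal of their product. We ask at what rank existence actually fails. In order three their bound is exact infinitely often: for coherence $1/q$, with $q$ a prime power, the first failure is at rank $q^3+1$. In order four the bound is asymptotically exact. In every order $d\ge5$ it is not. For small common coherence, we extend the existence theorem by an asymptotic factor that is $2$ for $d=5$ and grows exponentially with $d$. For unequal coherences we obtain an unbounded gain already in order three, and we show that the gain is never more than polylogarithmic.

**Résumé.** Nous cherchons le premier rang auquel une meilleure approximation à cohérence bornée peut cesser d'exister. À cohérences égales, la borne de Lim et Comon est asymptotiquement optimale aux ordres trois et quatre, et à aucun ordre supérieur.

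## Version française abrégée

Nous ramenons le défaut d'existence aux dépendances linéaires entre tenseurs de rang un peu cohérents. La courbe hermitienne fournit des dépendances de taille minimale à l'ordre trois. À partir de l'ordre cinq, une propriété de positivité des cumulants impose une taille plus grande, d'où un théorème d'existence plus fort.

## 1. Introduction

A tensor need not have a best rank-$r$ approximation [1]. Lim and Comon [2] proposed to bound the coherences $\mu_1,\mu_2,\mu_3$ of the three factor matrices, and proved that a minimizer then exists if $r\mu_1\mu_2\mu_3<1$. They treated all orders in [3], and the constraint has since been built into algorithms [4]. Their argument works whenever $(r-1)\mu_1\cdots\mu_d<1$, and we count this form of the result as theirs.

Later existence theorems concern the unconstrained problem and restrict the data, to general complex tensors [5] or to tensors near a suitable low-rank one [6]. We know of no work that improves the coherence bound or tests its necessity.

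The bound comes from a triangle inequality, which ignores that the matrix of inner products in each mode is positive semidefinite. One might therefore expect it to be wasteful. We will see that, for equal coherences, it is asymptotically sharp precisely when $d\le4$. Section 3 turns linear dependences into tensors with no best approximation. Section 4 constructs small dependences, and Section 5 shows that equally small ones are impossible in higher order. Corollary 6.1 collects the results.

## 2. Bounded coherence

In the multiarray model of [2], each source contributes a rank-one tensor. Its factors record the response within a subarray, the response across subarrays, and the signal in time. Each further kind of diversity adds a mode.

Let $d\ge3$ and $\boldsymbol\mu=(\mu_1,\dots,\mu_d)\in(0,1]^d$, and write $\pi=\mu_1\cdots\mu_d$. For a complex matrix $U$ with unit columns $u_p$, let $\mu(U)=\max_{p\ne p'}|\langle u_p,u_{p'}\rangle|$. A family
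$$T_p=u_{1p}\otimes\dots\otimes u_{dp},\qquad p=1,\dots,r,$$
is *admissible* if each $U_j=[u_{j1},\dots,u_{jr}]$ has unit columns and $\mu(U_j)\le\mu_j$. The approximation problem is
$$\eta_r(A)=\inf\Bigl\{\bigl\|A-\textstyle\sum_{p=1}^r\lambda_pT_p\bigr\| \;\Bigm|\; \lambda\in\mathbb C^r,\ (T_p)\text{ admissible}\Bigr\}.\tag{1}$$

**Definition 2.1.** *Existence fails at rank $r$* if, in some dimensions for which (1) is feasible, there is a tensor $A$ whose infimum is not attained. The least such $r$ is $R(\boldsymbol\mu)$. When all $\mu_j$ equal $\mu$, we write $R_d(\mu)$.

The next lemma is the argument of [2], arranged for our use.

**Lemma 2.2.** *If existence fails at rank $r$, then some admissible family of size $r$ is linearly dependent. Every dependence in an admissible family can be written $\sum_p\lambda_pT_p=0$ with $\lambda$ a probability vector, and then*
$$\frac1r\le\sum_p\lambda_p^2\le\frac{\pi}{1+\pi}.\tag{2}$$
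*In particular $R(\boldsymbol\mu)\ge1+1/\pi$.*

*Proof.* In fixed dimensions the admissible families form a compact set. If all are independent, then $\|\sum\lambda_pT_p\|\ge c\|\lambda\|$ with a uniform $c>0$, so (1) is attained. Given a dependence, absorb the phases into $u_{1p}$ and rescale. With $\delta=\sum\lambda_p^2$ we have $0=\|\sum\lambda_pT_p\|_F^2\ge\delta-\pi(1-\delta)$. ∎

We use two classical facts. The Welch bound [7] says that $r$ unit vectors with Gram matrix $G$ and coherence at most $\mu$ span a space of dimension
$$n\ge\frac{(\operatorname{tr}G)^2}{\|G\|_F^2}\ge\frac{r}{1+(r-1)\mu^2}.\tag{3}$$
Equality throughout means that $G$ is a multiple of a projector and all its off-diagonal entries have modulus $\mu$. The vectors are then an *equiangular tight frame* for their span. Gerzon's bound says that $\mathbb C^n$ contains at most $n^2$ distinct equiangular lines [8].

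## 3. Degeneracy

A dependence shows that the objective in (1) is not coercive, but this alone does not rule out a minimizer. We obtain a tensor without one by differentiating the dependence. With two terms this is the familiar example of [1].

**Theorem 3.1.** *Let $\sum_{p=1}^s\lambda_pT_p=0$, with $(T_p)$ admissible and all $\lambda_p\ne0$. Let $Z$ have columns $z_p=u_{2p}\otimes\dots\otimes u_{dp}$. Then*
$$\operatorname{rank}U_1+\operatorname{rank}Z\le s.\tag{4}$$
*Suppose that equality holds in (4), or that $\mu(U_1)<\mu_1$. Then for every $r\ge s$ there is $A\in(\mathbb C^r)^{\otimes d}$ with $\eta_r(A)=0$ and $\operatorname{rank}A>r$. Hence existence fails at every rank $r\ge s$.*

*Proof.* The rows of $U_1$ lie in the kernel of $Z\operatorname{diag}(\lambda)$, which gives (4). If $\mu(U_1)<\mu_1$, append to $U_1$ small rows spanning this kernel, normalize the columns, and adjust $\lambda$. The family stays admissible. So we may assume equality in (4).

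Let $G_j=U_j^*U_j$. After an isometry in each mode, $U_j=G_j^{1/2}$. Write $\mathbb C^s=E_j\oplus N_j$ for its range and kernel, and let $P_j$ be the orthogonal projector onto $N_j$. For $j=1,2,3$ and small $t>0$, replace $U_j$ by
$$\bigl((1-t^2)G_j+t^2I\bigr)^{1/2}=U_j+tP_j+O(t^2).$$
The resulting family $T_p(t)$ is admissible.

Write $T_p=u_p\otimes v_p\otimes w_p$, where $w_p$ collects modes $3,\dots,d$. Let $w_p'$ be $w_p$ with $u_{3p}$ replaced by the standard basis vector $e_p$. Then $t^{-1}\sum\lambda_pT_p(t)$ tends to
$$A_0=\sum_{p=1}^s\lambda_p\bigl(e_p\otimes v_p\otimes w_p+u_p\otimes e_p\otimes w_p+u_p\otimes v_p\otimes w_p'\bigr).$$
The projectors may be omitted here: the $j$th of these three sums is annihilated by $U_j$ acting in mode $j$, so it is fixed by $P_j$. Put $A=A_0+\sum_{p=s+1}^re_p^{\otimes d}$. Then $\eta_r(A)=0$.

Contract the first mode of $A_0$ with a functional $\phi$. Split the rows of the resulting matrix by $E_2\oplus N_2$ and its columns by $E_3\oplus N_3$. It becomes
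$$\begin{pmatrix}\sum\lambda_p\phi(e_p)\,v_p\otimes w_p&\sum\lambda_p\phi(u_p)\,v_p\otimes w'_p\\ \sum\lambda_p\phi(u_p)\,e_p\otimes w_p&0\end{pmatrix}.$$
The $e_p$ are independent, as are the $w_p'$. So if $\phi|_{E_1}\ne0$, both off-diagonal blocks are nonzero and the matrix has rank at least two.

The upper left block depends only on $\phi|_{N_1}$. As a linear function of $\phi$ it has rank $\operatorname{rank}Z=\dim N_1$, so it vanishes only if $\phi|_{N_1}=0$. It follows that contraction of $A$ is injective on $(\mathbb C^r)^*$, and gives a matrix of rank one only if $\phi|_{E_1}=0$.

Suppose $A$ were a sum of at most $r$ rank-one tensors. By injectivity their first factors form a basis of $\mathbb C^r$. Each member of the dual basis gives a matrix of rank one, and so vanishes on $E_1$. This is impossible because $E_1\ne0$. ∎

At the boundary of the Lim–Comon range the extra hypothesis is automatic.

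**Corollary 3.2.** *Let $(r-1)\pi=1$. Existence fails at rank $r$ if and only if some admissible family of size $r$ is dependent. Such a family gives equality in (4), and each $U_j$ is an equiangular tight frame of coherence $\mu_j$ in dimension $r/(1+(r-1)\mu_j^2)$.*

*Proof.* By (2), a dependence uses all $r$ terms. Put $x=(r-1)\mu_1^2$. Since $\mu(Z)\le\pi/\mu_1$ and $(r-1)(\pi/\mu_1)^2=1/x$, (3) gives
$$\operatorname{rank}U_1+\operatorname{rank}Z\ge\frac r{1+x}+\frac r{1+1/x}=r.$$
So (3) and (4) are equalities. The same argument applies to every mode. Now use Lemma 2.2 and Theorem 3.1. ∎

## 4. Nonexistence

### 4.1. Order three

**Example 4.1.** Let $\omega$ be a primitive cube root of unity. The vectors $(1,-\omega^i,0)/\sqrt2$ and their cyclic shifts are nine unit vectors of coherence $1/2$, the Hesse configuration. Since $\sum_i(x-\omega^iy)^3=3(x^3-y^3)$, their tensor cubes sum to zero. Thus $R_3(1/2)=9$.

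This is the first member of an infinite family. The frames below are known. They come from the covers of complete graphs studied by Godsil [9], and were developed by Fickus et al. [10] and by Iverson and Mixon [11]. The relation among three of them is akin to the vanishing of a Krein parameter in those covers. We verify what we need directly.

**Theorem 4.2.** *If $q$ is a prime power, then $R_3(1/q)=q^3+1$. Existence holds at every smaller rank and fails at every larger one.*

*Proof.* On $\mathbb F_{q^2}^3$ take the Hermitian form $h(x,y)=x_1y_3^q+x_2y_2^q+x_3y_1^q$. It has $r=q^3+1$ isotropic lines, no two of them orthogonal. Choose a nonzero vector on each.

Let $\chi$ be a nontrivial character of $\mathbb F_{q^2}^*/\mathbb F_q^*$, and set $\chi(0)=0$. The matrix $H=(\chi(h(x,y)))$ is Hermitian, with zero diagonal and unimodular off-diagonal entries. The nonzero elements of trace zero form a coset $\iota\mathbb F_q^*$. We have $\chi(\iota)=\pm1$, because $\iota^2\in\mathbb F_q^*$.

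For $x\ne y$, the ratio $(H^2)_{xy}/H_{xy}$ does not depend on the chosen representatives. By rescaling and changing basis, we may compute it with $x=(1,0,0)$ and $y=(0,0,1)$. The other isotropic lines are spanned by $z=(c,b,1)$, with $c\ne0$ and $b^{q+1}=-(c+c^q)$. For these, $h(x,z)h(z,y)=c$. There is one choice of $b$ if $c$ has trace zero, and there are $q+1$ otherwise. So the ratio is
$$(q+1)\sum_{c\ne0}\chi(c)-q\sum_{c\in\iota\mathbb F_q^*}\chi(c)=-q(q-1)\chi(\iota).$$
Hence $S_\chi=-\chi(\iota)H$ satisfies $S_\chi^2=q^3I+q(q-1)S_\chi$, and its eigenvalues lie in $\{q^2,-q\}$. Therefore $G_\chi=I+S_\chi/q$ is the Gram matrix of $r$ unit vectors of coherence $1/q$.

Take $\chi$ of order $q+1\ge3$, and use the nontrivial characters $\chi,\chi,\chi^{-2}$ in the three modes. Their product is trivial. The Gram matrix of the $T_p$ is therefore the entrywise product
$$G_\chi\circ G_\chi\circ G_{\chi^{-2}}=I-q^{-3}(J-I),$$
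where $J$ is the all-ones matrix. Its rows sum to zero, so $\sum T_p=0$. Apply Lemma 2.2, Corollary 3.2 and Theorem 3.1. ∎

Whether existence fails exactly on the boundary depends on arithmetic.

**Theorem 4.3.** *(i) Let $\mu<1$ and $(r-1)\mu^d=1$. If existence fails at rank $r$ with all $\mu_j=\mu$, then $d=3$ and $1/\mu$ is an integer.*

*(ii) Let $n\ge2$ and $\boldsymbol\mu=\bigl((n+1)^{-1/2},(n+1)^{-1/2},(n-1)^{-1}\bigr)$. Existence fails at rank $n^2$ if and only if $\mathbb C^n$ contains $n^2$ equiangular lines.*

The last condition is the subject of Zauner's conjecture [12].

*Proof.* (i) Put $q=1/\mu>1$. Corollary 3.2 gives $r=q^d+1$ equiangular lines in dimension $n=(q^d+1)/(q^{d-2}+1)<q^2$. For $d\ge4$ this contradicts $r\le n^2$. For $d=3$, the number $q=r/n-1$ is rational and its cube is an integer, so it is an integer.

(ii) Here $(n^2-1)\pi=1$, so necessity follows from Corollary 3.2. Conversely, $n^2$ equiangular lines in $\mathbb C^n$ have coherence $(n+1)^{-1/2}$ [8]. If $G$ is their Gram matrix, then $H=G\circ G$ has rank at most $n(n+1)/2$ and gives equality in (3). So $H$ is $2n/(n+1)$ times a projector. Hence
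$$G'=\frac{2nI-(n+1)\overline H}{n-1}$$
is a Gram matrix of unit vectors of coherence $1/(n-1)$. Every off-diagonal entry of $G\circ G\circ G'$ is $-1/(n^2-1)$, so this matrix is singular. ∎

### 4.2. Order four

Here we use the standard mutually unbiased bases [13], ordered differently in different modes.

**Theorem 4.4.** *If $q\ge5$ is a prime and $q>\mu^{-2}$, then $R_4(\mu)\le q^2+q$.*

*Proof.* The Legendre symbols of $1-y^2$, for $y\in\mathbb F_q$, sum to $\pm1$, and $q-2\ge3$ of them are nonzero. So we may choose $y$ with $1-y^2$ a nonsquare. Let $(c_1,\dots,c_4)=(1,1,y-1,-y-1)$.

The form $\sum c_jx_j^2$ has nonsquare discriminant, so it has no totally isotropic plane. It vanishes at $(1,1,1,1)$. Hence $\sum c_jx_j=\sum c_jx_j^2=0$ holds exactly when all $x_j$ are equal.

Let $\psi$ be a nontrivial additive character, and put $u_{j,\alpha\beta}=q^{-1/2}\sum_x\psi(c_j(\alpha x^2+\beta x))e_x$. Orthogonality of characters gives
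$$\sum_{\alpha,\beta\in\mathbb F_q}u_{1,\alpha\beta}\otimes\dots\otimes u_{4,\alpha\beta}=\sum_{x\in\mathbb F_q}e_x^{\otimes4}.$$
By the evaluation of Gauss sums, the $q^2+q$ vectors in each mode have coherence $q^{-1/2}<\mu$. Apply Theorem 3.1. ∎

### 4.3. Arbitrary order and coherences

The next construction is a signed version of DeVore's polynomial matrices [14]. It was suggested by Alon's pseudorandom triangle-free graphs [15] and Kopparty's variant of them.

**Theorem 4.5.** *For fixed $d$, we have $R_d(\mu)\le(d^{2d}+o(1))\mu^{-d}$ as $\mu\to0$. For every $\boldsymbol\mu$, we have $R(\boldsymbol\mu)\le C_d\,\pi^{-1}\log^d(2/\pi)$, where $C_d$ depends only on $d$.*

*Proof.* Let $X_1,\dots,X_d$ be disjoint nonempty sets of monic irreducible polynomials in $\mathbb F_q[t]$, none equal to $t$. Suppose the members of $X_j$ have degree $n_j$, and put $N=\sum n_j$. Take orthonormal vectors $e_{g,f}$ indexed by $g\in X_j$ and $f\bmod g$. For each of the $q^N$ polynomials $f$ of degree less than $N$, define the unit vector
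$$u_{jf}=(2|X_j|)^{-1/2}\sum_{g\in X_j}(e_{g,f}-e_{g,f+t^N}).$$
For $f\ne f'$, each of $f-f'$ and $f-f'\pm t^N$ has at most $N/n_j$ divisors in $X_j$. Divisors of the first contribute $1/|X_j|$ each to $\langle u_{jf},u_{jf'}\rangle$. Divisors of the other two contribute $-1/(2|X_j|)$ each. Thus $\mu(U_j)\le N/(n_j|X_j|)$.

Fix $g_j\in X_j$ for each $j$. By the Chinese remainder theorem, $f$ runs once through all tuples of residues. The corresponding block of $\sum_f\bigotimes_ju_{jf}$ is therefore a tensor product of sums that vanish. So the whole sum is zero, and Theorem 3.1 applies as soon as all $\mu(U_j)<\mu_j$.

For the first claim, take $n_j=1$, $|X_j|=\lfloor(q-1)/d\rfloor$, and a suitable prime $q\sim d^2/\mu$.

For the second, take $q=2$ and $\ell=\log_2(2/\pi)$, and let $n_j$ be least with $2^{n_j}\ge C\ell/\mu_j$. There are at least $2^n/(2n)$ irreducibles of degree $n$. So for large $C=C(d)$ we can arrange $|X_j|\ge2^{n_j}/(4dn_j)$. Since $N\le\ell+d\log_2(2C\ell)$, we get $\mu(U_j)\le4dN\mu_j/(C\ell)<\mu_j$ for large $C$. The number of terms is $2^N\le(2C\ell)^d/\pi$. ∎

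## 5. Existence

Near equality in (2) requires almost all inner products to be almost as large as the coherence allows. Gerzon's bound suggests an obstruction when there are many more than $\mu^{-4}$ vectors. It cannot be applied as it stands, because we have neither exact equiangularity nor a bound on the dimension. We will instead show that, on suitable subsets, a random inner product has asymptotically nonnegative cumulants.

For a bounded complex random variable $S$, let $\kappa_{bc}$ be the joint cumulant of $b$ copies of $S$ and $c$ copies of $\overline S$, where $b+c\ge1$. Fix integers $1\le a\le k/2$.

**Lemma 5.1.** *If $|S|\le1$ and $\kappa_{bc}\ge0$ for all $b,c\le k$, then $\mathbb E|S-\mathbb ES|^{2a}\le\binom ka^{-1}$.*

*Proof.* Put $M_i=\mathbb E|S|^{2i}$ and $m=\mathbb E|S-\mathbb ES|^{2a}$. The moment–cumulant formula reads $M_k=\sum_{\mathcal P}\kappa_{\mathcal P}$. Here $\mathcal P$ runs over the partitions of $k$ white and $k$ black points, and $\kappa_{\mathcal P}\ge0$ is the product of the cumulants of the blocks. Similarly, $m$ is the sum over partitions of $a$ white and $a$ black points with no singleton block. Therefore
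$$\binom ka^2m\,M_{k-a}=\sum_{\mathcal P}N(\mathcal P)\kappa_{\mathcal P},$$
where $N(\mathcal P)$ counts the sets of nonsingleton blocks whose union has $a$ points of each colour.

There are at most $k$ nonsingleton blocks. The sets counted form an antichain, and each has at most $a\le k/2$ members. The LYM inequality [16] says that $\sum_F\binom k{|F|}^{-1}\le1$ over any antichain of subsets of a $k$-set. So $N(\mathcal P)\le\binom ka$, and
$$\binom ka m\,M_{k-a}\le M_k\le M_{k-a}.$$
If $M_{k-a}=0$, then $S=0$. Otherwise divide by $M_{k-a}$. ∎

The laws on the closed unit disc form a weakly compact set. So the conclusion holds up to $o(1)$ when the cumulants are real and at least $-o(1)$.

The proof of the next lemma borrows density increment and subgraph counting from the theory of quasirandom graphs [17, 18]. It also uses Good's roots-of-unity device for cumulants [19].

**Lemma 5.2.** *Let $u_1,\dots,u_r$ be unit vectors of coherence at most $\mu\le1$. Let $\lambda$ be a positive probability vector with $\sum\lambda_p^2\le\tau\mu^{2k}$, where $\tau<1$. There are vectors $y_p$ with $|\langle y_p,u_p\rangle-1|\le2\mu$ and*
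$$\sum_{p\ne p'}\lambda_p\lambda_{p'}|\langle y_p,u_{p'}\rangle|^{2a}\le\Bigl(\tbinom ka^{-1}+o(1)\Bigr)\mu^{2a}.$$
*Here $o(1)$ tends to zero with $\tau$, at a rate depending only on $k$.*

*Proof.* Put $x_p=u_p/\sqrt\mu$. Let $S(p,p')=\langle x_p,x_{p'}\rangle$ for $p\ne p'$, and $S(p,p)=0$, so that $|S|\le1$. For an index set $B$, let $\lambda(B)$ be its mass. We write $\mathbb E_B$ for expectation with all indices drawn independently from $\lambda$ conditioned on $B$.

*Step 1: a partition.* Let $L=(k+1)^2$ and
$$\Phi_p=\bigoplus_{0\le b,c\le k}x_p^{\otimes b}\otimes\overline x_p^{\otimes c}.$$
Then $|\langle\Phi_p,\Phi_{p'}\rangle|\le L$ for $p\ne p'$, and $\|\Phi_p\|^2\le L\mu^{-2k}$. So for every set $C$,
$$\Bigl\|\sum_{p\in C}\lambda_p\Phi_p\Bigr\|^2\le L\bigl(\lambda(C)^2+\tau\bigr).\tag{5}$$
Call $C$ *heavy* if $\lambda(C)\ge\tau^{1/2}$. In that case $\|\mathbb E_C\Phi\|^2\le2L$.

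Put $\varepsilon=16L/\log(1/\tau)$. Start with $D=\{1,\dots,r\}$. While $\lambda(D)\ge\tau^{1/8}$, remove from $D$ a heavy subset $B$ that maximizes
$$\|\mathbb E_B\Phi\|^2+\varepsilon\log\lambda(B).$$
Call the removed sets *cells*. Comparison with $D$ itself gives $\lambda(B)\ge\tau^{1/8}\lambda(D)\ge\tau^{1/4}$. The final remainder has mass $o(1)$.

We claim that, uniformly over cells $B$ and functions $f$ with $|f|\le1$,
$$\bigl\|\mathbb E_B\bigl[f\,(\Phi-\mathbb E_B\Phi)\bigr]\bigr\|=o(1).\tag{6}$$
By linearity and convexity it suffices to take $f=1_C$ with $C\subseteq B$. Put $t=\lambda(C)/\lambda(B)$. If $C$ and $B\setminus C$ are both heavy, maximality gives
$$\begin{aligned}t\|\mathbb E_C\Phi-\mathbb E_B\Phi\|^2&\le t\|\mathbb E_C\Phi\|^2+(1-t)\|\mathbb E_{B\setminus C}\Phi\|^2-\|\mathbb E_B\Phi\|^2\\&\le\varepsilon\Bigl(t\log\tfrac1t+(1-t)\log\tfrac1{1-t}\Bigr)\le\varepsilon,\end{aligned}$$
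and (6) follows. If $C$ is not heavy, then $t\le\tau^{1/4}$, and (5) gives $\|\mathbb E_B1_C\Phi\|^2\le2L\tau^{1/2}$. Again (6) follows. If $B\setminus C$ is not heavy, pass to the complement.

Two independent indices in a cell coincide with probability at most $\tau^{1/2}\mu^{2k}$. Coincidences therefore contribute $o(1)$ to the expectation of any quantity that is $O(\mu^{-2k})$. With (6), this shows that for $K=S^b\overline S^c$ with $b,c\le k$, and for $|f|,|g|\le1$,
$$\mathbb E_B\bigl[f(p)g(p')K(p,p')\bigr]=\mathbb E_Bf\;\mathbb E_Bg\;\mathbb E_BK+o(1).\tag{7}$$

*Step 2: cumulants in a cell.* Let $\kappa_{bc}$ refer to the law of $S(p,p')$ in $B$. It is real, because $S(p',p)=\overline{S(p,p')}$. Let $b,c\le k$ and $n=b+c\ge1$, and let $\omega$ be a primitive $n$th root of unity. Draw $p_1,\dots,p_n,p_1',\dots,p_n'$ from $B$, and set
$$Z=\sum_{i,l=1}^n\omega^{i-l}S(p_i,p_l'),\qquad Z'=\sum_{i,l=1}^n\omega^{i-l}\overline{S(p_i,p_l')}.$$
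With $\xi=\sum_i\omega^ix_{p_i}$ and $\xi'=\sum_i\omega^i\overline x_{p_i}$, we have
$$\mathbb E_B\bigl[Z^bZ'^c\bigr]=\bigl\|\mathbb E_B\,\xi^{\otimes b}\otimes\xi'^{\otimes c}\bigr\|^2+o(1),\tag{8}$$
the error coming from coincident indices.

Expand the left side into products $\prod_{i,l}K_{il}(p_i,p'_l)$, with each $K_{il}$ as in (7). Once all indices except $p_i,p_l'$ are fixed, the factors other than $K_{il}$ have the form $f(p_i)g(p_l')$. So (7) lets us replace the factors by their means, one at a time. Up to $o(1)$, we may therefore compute the left side of (8) as if the $n^2$ variables $S(p_i,p'_l)$ were independent.

In that independent model, the joint cumulant of $b'$ copies of $Z$ and $c'$ copies of $Z'$ is
$$\kappa_{b'c'}\sum_{i,l}\omega^{(b'+c')(i-l)}.$$
It vanishes for $0<b'+c'<n$. Only the one-block partition contributes to the moment, which equals $n^2\kappa_{bc}$. Thus (8) gives $\kappa_{bc}\ge-o(1)$, and Lemma 5.1 yields
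$$\mathbb E_B|S-\mathbb E_BS|^{2a}\le\tbinom ka^{-1}+o(1).\tag{9}$$

*Step 3: centering.* Put $m_p=\mathbb E_Bx$ if $p$ lies in the cell $B$, and $m_p=0$ on the remainder. Let $z_p=x_p-m_p$ and $y_p=\sqrt\mu\,z_p$. Since $\lambda_p\le\tau^{1/2}\mu^k$, we have for all $p,p'$
$$|\langle x_p,m_{p'}\rangle|\le1+\lambda_p\mu^{-1}\tau^{-1/4}\le2.$$
This proves $|\langle y_p,u_p\rangle-1|\le2\mu$. Averaging gives $|\langle m_p,m_{p'}\rangle|\le2$. Hence $|\langle z_p,z_{p'}\rangle|\le7$ for $p\ne p'$, and $\|z_p\|^2\le7/\mu$.

The numbers $\langle z_p,m_{p'}\rangle$ are bounded by $4$. For fixed $p'$, their mean modulus over $p$ in any cell is $o(1)$, by (6) with $f$ a phase. Put $\Psi_p=z_p^{\otimes a}\otimes\overline z_p^{\otimes a}$. It follows that
$$\sum_{p\ne p'}\lambda_p\lambda_{p'}|\langle z_p,x_{p'}\rangle|^{2a}\le\sum_{p,p'}\lambda_p\lambda_{p'}|\langle z_p,z_{p'}\rangle|^{2a}+o(1)=\Bigl\|\sum_p\lambda_p\Psi_p\Bigr\|^2+o(1).\tag{10}$$

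In a cell $B$ with mean $m$ we have $\|m\|^2=\mathbb E_BS+o(1)$, and
$$\langle z_p,z_{p'}\rangle=\langle x_p,x_{p'}\rangle-\|m\|^2-\langle z_p,m\rangle-\langle m,z_{p'}\rangle.$$
So (9) gives
$$\|\mathbb E_B\Psi\|^2=\mathbb E_B|\langle z_p,z_{p'}\rangle|^{2a}\le\tbinom ka^{-1}+o(1).$$
The remainder contributes a vector of norm $o(1)$ to $\sum\lambda_p\Psi_p$, by the estimate used for (5). The triangle inequality over the cells now bounds (10) by $\binom ka^{-1}+o(1)$. Finally, $\langle y_p,u_{p'}\rangle=\mu\langle z_p,x_{p'}\rangle$. ∎

Lemma 2.2 paired a dependence with itself. Pairing it with the corrected vectors gives a stronger bound.

**Theorem 5.3.** *Fix $d$ and integers $1\le s\le2a\le k$ with $s\le d$. Let $\boldsymbol\mu$ vary so that $\mu_j\to0$ and $\pi/\mu_j^{2k}\to0$ for each $j\le s$. Then*
$$R(\boldsymbol\mu)\ge\Bigl(\tbinom ka^{s/(2a)}-o(1)\Bigr)\frac1{\mu_1\cdots\mu_d}.$$

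*Proof.* Suppose existence fails at rank $r$. Take a dependence as in Lemma 2.2, and discard the terms with $\lambda_p=0$. By (2), Lemma 5.2 applies to each mode $j\le s$ with $\tau=\pi/\mu_j^{2k}$, and gives vectors $y_{jp}$. For $j>s$ put $y_{jp}=u_{jp}$. Then
$$0=\Bigl\langle\sum_p\lambda_p\bigotimes_jy_{jp},\ \sum_{p'}\lambda_{p'}T_{p'}\Bigr\rangle=\sum_{p,p'}\lambda_p\lambda_{p'}\prod_j\langle y_{jp},u_{jp'}\rangle.$$
The diagonal terms sum to $(1+o(1))\sum\lambda_p^2$, which has modulus at least $(1-o(1))/r$. Since $s\le2a$, Hölder's inequality bounds the modulus of the off-diagonal sum by $\bigl(\binom ka^{-s/(2a)}+o(1)\bigr)\pi$. The two must cancel, which gives the result. ∎

## 6. Conclusion

Sections 4 and 5 together settle in which orders the Lim–Comon bound is sharp.

**Corollary 6.1.** *As $\mu\to0$,*
$$R_3(\mu)\sim\mu^{-3}\qquad\text{and}\qquad R_4(\mu)\sim\mu^{-4},$$
*and $R_3(1/q)=q^3+1$ for every prime power $q$. For fixed $d\ge5$ and $k=\lfloor(d-1)/2\rfloor$,*
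$$\binom{k}{\lfloor k/2\rfloor}-o(1)\le\mu^dR_d(\mu)\le d^{2d}+o(1).$$
*In particular, $\mu^dR_d(\mu)\to1$ if and only if $d\le4$.*

*Proof.* For $d=3,4$, combine Lemma 2.2 with Theorems 4.2 and 4.4. The tensor constructed for coherence $1/q$ serves for every $\mu\ge1/q$, and the ratio of consecutive primes tends to one. For $d\ge5$, use Theorem 4.5, and Theorem 5.3 with $a=\lfloor k/2\rfloor$ and $s=2a$. ∎

The guaranteed gain is $2$ in orders five and six, $3$ in orders seven and eight, and $2^{d/2-O(\log d)}$ in general. We have not determined the true constant for $d\ge5$. Nor have we decided the boundary case in order three when $1/\mu$ is an integer that is not a prime power.

Theorem 5.3 also improves the bound in the three-way setting of [2]. Take $s=a=1$ and fix $k\ge2$. If $\mu_1\to0$ and $\mu_2\mu_3=o(\mu_1^{2k-1})$, then
$$R(\mu_1,\mu_2,\mu_3)\ge\frac{\sqrt k-o(1)}{\mu_1\mu_2\mu_3}.$$
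So $\pi R$ is unbounded, although Theorem 4.5 keeps it polylogarithmic in $1/\pi$. For $k=2$ the hypothesis $o(\mu_1^3)$ cannot be weakened to $O(\mu_1^3)$: merging two modes in the proof of Theorem 4.4 shows that $R(\mu,\mu,\mu^2)\sim\mu^{-4}$.

For multiarray processing, the meaning is as follows. With all three coherences bounded by $1/q$, for a prime power $q$, any measurements have a best fit by $q^3$ sources. With one more source, there are measurements for which every minimizing sequence has unbounded amplitudes, although the sources stay separated in every mode. This is a worst-case statement and, as in [2], the factors are not required to be steering vectors of a particular array. With five or more modes, or with one mode much less well separated than the others, more sources can be fitted than the product of the coherences suggests.
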